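# Interior flatness of zero sets of m-accretive operators in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be the zero set of an m-accretive operator, or the fixed point set of a nonexpansive self-mapping of a closed convex set, in a real uniformly smooth Banach space. Without strict convexity, $C$ need not even be homeomorphic to a convex set. We prove that every connected open part of $C$ in which geodesics can be prolonged is carried isometrically, by a linear map, onto an open subset of a Banach space. If $C$ has finite covering dimension, these parts are dense, and all of $C$ splits into locally closed strata that embed isometrically, again by linear maps, in finite-dimensional normed spaces. We apply the results to the limit of the viscosity forward-backward algorithm and to analytic accretive equations in finite dimensions.

**Keywords:** accretive operator; zero point; nonexpansive retract; contractive projection; splitting algorithm

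## 1 Introduction

Stationary states of evolution equations, variational inequalities and many optimization problems lead to an inclusion $0\in(A+B)x$ with accretive operators $A$ and $B$. The forward-backward method for this problem goes back to Lions and Mercier [2] and Passty [3]. It was studied in uniformly convex, $q$-uniformly smooth spaces in [4]. The paper [1] treats a viscosity version without any convexity assumption on the norm. Its limit is the fixed point of $Q\circ f$, where $f$ is a contraction and $Q$ is the sunny nonexpansive retraction onto $C=(A+B)^{-1}(0)$.

This raises the question of what $C$ and $Q$ look like. In a strictly convex space $C$ is convex (see [5]), and retractions onto convex sets can be linearized by differentiation [6, 7]. In a space that is only uniformly smooth, the theorems of Bruck [8, 9] and Reich [10] show that $C$ is a sunny nonexpansive retract; see [11, 12] for later accounts. By itself, being a nonexpansive retract allows a great deal. Branching trees and the hyperbolic plane are nonexpansive retracts of convex sets in suitable Banach spaces.

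We show that uniform smoothness excludes such geometry. Call $x\in C$ *inner* if every geodesic of $C$ ending at $x$ can be prolonged past $x$, and *regular* if all points of $C$ near $x$ are inner. For example, $x$ is regular if $C$ is a topological manifold near $x$. For a nonexpansive retract $C$ of a closed convex set in a uniformly smooth space, we prove the following.

* Each component of the regular set is mapped isometrically by one contractive linear projection onto an open subset of its range (Theorem 3.1). The projection is defined on the closed subspace parallel to the convex set.
* If $C$ is finite-dimensional, the regular set is dense, and the singular points are also organized into flat strata (Theorem 3.3).

The conclusion cannot be strengthened to global convexity, even up to homeomorphism (Proposition 3.4). If $C$ is infinite-dimensional, its regular set may be empty, and our theorems then give no information.

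Several ideas are borrowed. When all points are inner, Figiel's argument for isometric embeddings [13] applies, because geodesics extend to infinity (Lemma 2.6). That argument is unavailable on a bounded piece of $C$. Our main step is to show that the radial vector field, reflected on $C$, generates exact homotheties of such a piece. The principle that homotheties force flatness is classical for Riemannian and Finsler manifolds [14]. The use of supports of top-dimensional homology classes to prolong geodesics comes from [15, 16], and the linearization of a Lipschitz section comes from [6, 17].

Section 2 contains definitions and lemmas. The structure theorems are proved in Section 3, and Section 4 applies them to accretive inclusions.

## 2 Preliminaries

Unless stated otherwise, $E$ is a real uniformly smooth Banach space with modulus of smoothness $\rho_E$ and normalized duality mapping $J$. For $a\ne0$, put $j(a)=J(a)/\|a\|$. The space $E$ is reflexive, and $j$ is uniformly norm-continuous on the unit sphere. Subspaces, quotients and ultrapowers of $E$ are uniformly smooth. For nonzero $a,b$ and every $h$,

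$$0\le\|a+h\|-\|a\|-\langle h,j(a)\rangle\le 2\|a\|\,\rho_E(\|h\|/\|a\|),\tag{2.1}$$

$$\|a+b\|=\|a\|+\|b\|\iff j(a)=j(b).\tag{2.2}$$

When the conditions in (2.2) hold, both functionals equal $j(a+b)$. A linear projection is *contractive* if its norm is at most $1$.

An operator $M\subset E\times E$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is *m-accretive* if, in addition, $I+\lambda M$ is onto for all $\lambda>0$. Its zeros are then the fixed points of the nonexpansive mapping $(I+M)^{-1}$.

We use three known results.

**Lemma 2.1** [9, 10] *Let $K\subset E$ be closed and convex, and let $C\ne\emptyset$ be the fixed point set of a nonexpansive mapping $K\to K$. There is a unique sunny nonexpansive retraction $Q:K\to C$. For $w\in K$, $Qw$ is the unique point $x\in C$ such that $\langle w-x,J(z-x)\rangle\le0$ for all $z\in C$.*

**Lemma 2.2** [18] *Let $M$ be a closed accretive operator in a reflexive space. Assume that the range of $I+\lambda M$ contains the closed convex hull of $D(M)$ for all $\lambda>0$. For each $y_0\in D(M)$, there is a Lipschitz curve $y:[0,\infty)\to\overline{D(M)}$ with $y(0)=y_0$ and $-y'(s)\in My(s)$ almost everywhere.*

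**Lemma 2.3** [19] *An isometry from a connected open subset of a real normed space onto an open subset of a real normed space is the restriction of an affine isometry.*

From now on, $K\subset E$ is closed and convex, $C\neq\emptyset$ is a nonexpansive retract of $K$, and $Q$ is its sunny nonexpansive retraction. We write $C_r(x)$ and $C_r[x]$ for the open and closed balls in $C$.

A point $x\in C$ is *inner* if for each $z\in C\setminus\{x\}$ there is $y\in C\setminus\{x\}$ with $\|z-y\|=\|z-x\|+\|x-y\|$. By (2.2), this equality means that $j(y-x)=-j(z-x)$. The *regular set* is the interior, relative to $C$, of the set of inner points. Put

$$W(x)=\overline{\operatorname{span}}\,J(C-x),\qquad N(x)=\{n\in E:\langle n,J(z-x)\rangle\le0\ \ \forall z\in C\}.$$

Then $w-Qw\in N(Qw)$ for $w\in K$, and

$$N(x)=W(x)^\perp\quad\text{if $x$ is inner.}\tag{2.3}$$

Homology is singular homology with coefficients in $\mathbb Z/2$.

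**Lemma 2.4** *Let $x,z\in C$ be distinct.*

1. *For $t\in[0,1]$, the point $c=Q((1-t)x+tz)$ satisfies $\|c-x\|=t\|z-x\|$ and $\|c-z\|=(1-t)\|z-x\|$. If $t>0$, then $j(c-x)=j(z-x)$.*
2. *Let $Y(z,x)=\{y\in C:\|z-y\|=\|z-x\|+\|x-y\|\}$. The inclusion $C\setminus Y(z,x)\to C\setminus\{x\}$ is null-homotopic. In particular, $x$ is inner if $H_*(C,C\setminus\{x\})\ne0$.*
3. *If all points of $C_r(x)$ are inner and $\phi=\pm j(z-x)$, there is $c\in C$ with $\|c-x\|=r$ and $j(c-x)=\phi$.*

*Proof* (1) Nonexpansiveness gives the two upper bounds, and the triangle inequality forces equality. The last assertion follows from (2.2).

(2) Use the homotopy $(y,t)\mapsto Q((1-t)y+tz)$. By (1), it takes the value $x$ only if $y\in Y(z,x)$. The same homotopy contracts $C$. If $x$ is not inner, then $Y(z,x)=\{x\}$ for some $z$. In that case $C\setminus\{x\}$ is also contractible, and the relative homology vanishes.

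(3) Let $\Gamma=\{y\in C:\langle y-x,\phi\rangle=\|y-x\|\le r\}$. Order this closed set by $y\preceq y'$ iff $\langle y'-y,\phi\rangle=\|y'-y\|$. The functional $\phi$ maps every chain isometrically into a bounded interval. By completeness, every chain has an upper bound, so $\Gamma$ has a maximal element $c$. Since $x$ is inner, (1) shows that $c\ne x$. If $\|c-x\|<r$, then $c$ is inner. By (1), there are then points $y\ne c$ arbitrarily near $c$ with $j(y-c)=-j(x-c)=\phi$. This contradicts maximality. ∎

In particular, balls in $C$ are path connected, so the components of the regular set are open in $C$.

**Lemma 2.5** *Let $N\subset E$ be a closed subspace, let $\pi:E\to E/N$ be the quotient map, and put $V=\overline{\operatorname{span}}\,\pi(K-K)$. Assume that:*

* *all points of $C_\delta[x]$ are inner;*
* *$J(z-z')\in N^\perp$ for all $z,z'\in C_\delta[x]$;*
* *$\pi Qw=\pi w$ for all $w\in K$ with $\|w-x\|\le\delta$.*

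*Then $\pi$ maps $C_\delta[x]$ isometrically onto the closed ball of $\pi x+V$ with center $\pi x$ and radius $\delta$.*

*Proof* Take $x=0$. The second assumption shows that $\pi$ is isometric on $C_\delta[0]$, and that $j(z-z')$ is the norming functional of $\pi(z-z')$. For $\tau\le\delta$, the third assumption gives

$$D_\tau:=\pi(C_\tau[0])=\pi\{w\in K:\|w\|\le\tau\}.$$

Thus $D_\tau$ is complete and convex, and the positive multiples of $D_\tau-D_\tau$ are dense in $V$.

Let $g\in V^*$ have norm one, and let $0<\tau<\delta$ and $0<\eta<1$. The functional $g$ norms a vector of $V$. By density and continuity of the duality mapping, there are distinct $z,z'\in C_\tau[0]$ such that $\phi=j(z-z')$ satisfies $\|\phi|_V-g\|<\eta$. Lemma 2.4(3) gives $c\in C$ with $\|c-z'\|=\delta-\tau$ and $j(c-z')=\phi$. Then $\pi c\in D_\delta$ and

$$\langle\pi c,g\rangle\ge(\delta-\tau)(1-\eta)-\tau.$$

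Hence $\sup_{D_\delta}g=\delta$ for every such $g$. The Hahn–Banach theorem finishes the proof. ∎

**Lemma 2.6** *Assume that all points of $C$ are inner. Let $N=J(C-C)^\perp$, and let $\pi:E\to E/N$ be the quotient map. If $w,w'\in E$ satisfy $\|w'-c\|\le\|w-c\|$ for all $c\in C$, then $\pi w'=\pi w$. Moreover, $C$ is isometric to a uniformly smooth Banach space.*

*Proof* Let $\phi=\pm j(z-x)$ with $x,z\in C$ distinct. For each $R>0$, Lemma 2.4(3) gives $c_R\in C$ with $\|c_R-x\|=R$ and $j(c_R-x)=\phi$. By (2.1),

$$\|c_R-w\|=R-\langle w-x,\phi\rangle+o(1)\qquad(R\to\infty),$$

and likewise for $w'$. Hence $\langle w'-w,\phi\rangle\ge0$ for both signs, which gives $\pi w'=\pi w$. In particular, $\pi Q=\pi$ on $K$. Now apply Lemma 2.5 for every $\delta$. ∎

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $x_n\in C$ and positive $t_n\to0$, define the *blow-up* $C_\infty\subset E_{\mathcal U}$ as the set of classes of bounded sequences $(a_n)$ with $x_n+t_na_n\in C$.

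**Lemma 2.7** *Assume that all points of $C_r(x)$ are inner and that $x_n\in C_{r/2}(x)$. Then $C_\infty$ is isometric to a uniformly smooth Banach space. Every isometric mapping $C_\infty\to C_\infty$ with bounded displacement is onto.*

*Proof* Define $K_\infty$ in the same way from $K$. It is closed and convex, and the rescalings of $Q$ induce a nonexpansive retraction of $K_\infty$ onto $C_\infty$.

Let $(a_n)$ and $(b_n)$ represent distinct points of $C_\infty$. For $\mathcal U$-almost all $n$, apply Lemma 2.4(3) at $x_n+t_na_n$ with radius $t_n$. This gives $c_n\in(C-x_n)/t_n$ with $\|c_n-a_n\|=1$ and $\|b_n-c_n\|=\|b_n-a_n\|+1$. So all points of $C_\infty$ are inner. By Lemma 2.6, $C_\infty$ is isometric to a uniformly smooth space $V$.

Let $g:V\to V$ be isometric with bounded displacement, and let $\|e\|=1$. Let $R\to\infty$ in

$$\|g(Re)-g(v)\|-\|g(Re)-g(0)\|=\|Re-v\|-R.$$

Since $g(Re)=Re+O(1)$, (2.1) gives $\langle g(v)-g(0),j(e)\rangle=\langle v,j(e)\rangle$. Hence $g$ is a translation. ∎

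The last lemma constructs the reflected radial flows.

**Lemma 2.8** *For each $z\in C$, there is a semigroup $(h^z_s)_{s\ge0}$ on $C$ that fixes $z$, has Lipschitz orbits, and satisfies*

$$\|h_s^zy-h_s^{z'}y'\|\le e^{-s}\|y-y'\|+(1-e^{-s})\|z-z'\|.\tag{2.4}$$

*Put $\Delta(s)=h_s^zy-h_s^{z'}y'$. For almost every $s$ at which both $h_s^zy$ and $h_s^{z'}y'$ are inner,*

$$\frac12\frac{d}{ds}\|\Delta\|^2=\langle z-z',J\Delta\rangle-\|\Delta\|^2.\tag{2.5}$$

*Proof* The operator $M_zy=y-z+N(y)$, with domain $C$, is closed and accretive. For $w\in K$, the point $y=Q((w+\lambda z)/(1+\lambda))$ satisfies $w\in y+\lambda M_zy$. Thus Lemma 2.2 provides, for each $y\in C$, a curve $h_s^zy$ starting at $y$ with

$$\frac d{ds}h_s^zy=z-h_s^zy-n(s),\qquad n(s)\in N(h_s^zy).$$

For two such curves, with normal terms $n$ and $\tilde n$,

$$\frac12\frac d{ds}\|\Delta\|^2=\langle z-z',J\Delta\rangle-\|\Delta\|^2-\langle n,J\Delta\rangle+\langle\tilde n,J\Delta\rangle .$$

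Each of the last two terms is nonpositive. By (2.3), they vanish when both points are inner, which gives (2.5). In general we obtain $\frac d{ds}\|\Delta\|\le\|z-z'\|-\|\Delta\|$ almost everywhere, which gives (2.4). Inequality (2.4) implies uniqueness of the curves, and hence the semigroup property. The constant curve $z$ is a solution, so $h_s^zz=z$. ∎

## 3 Main results

After translating $K$ and passing to a subspace, we may always assume that $E=\overline{\operatorname{span}}(K-K)$. For the zero set of an m-accretive operator we take $K=E$.

**Theorem 3.1** *Let $E$ be a real uniformly smooth Banach space, and let $K$ be a closed convex set with $\overline{\operatorname{span}}(K-K)=E$. Let $C$ be a nonexpansive retract of $K$, with sunny nonexpansive retraction $Q$. Let $U$ be a component of the regular set of $C$. Then there is a contractive linear projection $P$ on $E$ such that:*

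1. *$W(x)^\perp=\ker P$ for every $x\in U$;*
2. *$\|Px-Pz\|=\|x-z\|$ for all $x\in\overline U$ and $z\in C$;*
3. *$P(U)$ is open in $P(E)$;*
4. *for $w\in K$ and $x\in U$, we have $Qw=x$ if and only if $Pw=Px$.*

*Proof* The main task is to show that $W$ is locally constant on $U$. Translate a given point of $U$ to $0$, and choose $r>0$ such that all points of $C_r(0)$ are inner.

*Step 1. The flows are homotheties.* By (2.4), if $y$ and $z$ lie in a ball of $C$, then so does $h_s^zy$. Hence (2.5) with $z'=z$ yields

$$\|h_s^zy-h_s^zy'\|=e^{-s}\|y-y'\|,\qquad y,y',z\in C_r(0).\tag{3.1}$$

Taking $y'=z'=y$ in (2.4), we also have

$$\|h_s^zy-y\|\le(1-e^{-s})\|z-y\|.\tag{3.2}$$

*Step 2. They map balls onto balls.* We claim that

$$h_s^z(C_\rho(z))=C_{e^{-s}\rho}(z)\qquad\text{if }\|z\|+\rho\le r/2.\tag{3.3}$$

Fix such $z$ and $\rho$, write $h_t=h_t^z$, and put

$$\varepsilon(t)=\sup\big\{t^{-1}\operatorname{dist}\big(x,h_t(C_r(0))\big):x\in C_{r/2}(0)\big\}.$$

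Let $t_n\to0$ and $x_n\in C_{r/2}(0)$ be arbitrary. On the associated blow-up, consider

$$(a_n)\longmapsto\big(t_n^{-1}(h_{t_n}(x_n+t_na_n)-x_n)\big).$$

This mapping is isometric by (3.1), and its displacement is at most $2r$ by (3.2). By Lemma 2.7 it takes the value $0$. Therefore $\lim_{\mathcal U}t_n^{-1}\operatorname{dist}(x_n,h_{t_n}(C_r(0)))=0$. Since the sequences were arbitrary, $\varepsilon(t)\to0$ as $t\to0$.

Now let $s>0$ and $x\in C_{e^{-s}\rho}(z)$. Put $t=s/m$ and $\eta=\varepsilon(t)+t$, with $m$ so large that $e^s(\|x-z\|+s\eta)<\rho$. Starting from $x_0=x$, choose $x_{k+1}\in C_r(0)$ with $\|h_tx_{k+1}-x_k\|\le t\eta$. By (3.1) and induction,

$$\|x_k-z\|\le e^{kt}(\|x-z\|+kt\eta)<\rho,\qquad k\le m.$$

So $x_k\in C_{r/2}(0)$, and the construction can be continued up to $x_m$. Since $h_t$ is nonexpansive, $\|h_sx_m-x\|\le s\eta$.

As $m\to\infty$, we have $\eta\to0$, and the endpoints of these constructions form a Cauchy sequence by (3.1). Its limit $y$ satisfies $h_sy=x$ and $\|y-z\|=e^s\|x-z\|<\rho$. The other inclusion in (3.3) follows from (3.1).

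*Step 3. A chart in which the flows are affine.* Let $C_\infty$ be the blow-up with $x_n=0$ and $t_n=e^{-n}$. By Lemma 2.7, identify it with a uniformly smooth space $V$, so that the origins correspond. Let $C_{\mathcal U}\supset C$ be the ultrapower of $C$. On the open ball of $C_{\mathcal U}$ with center $0$ and radius $r/2$, define

$$\Phi((y_n))=(e^nh_n^0y_n)\in C_\infty=V.$$

By (3.1) and (3.3), $\Phi$ is an isometry onto the open ball of $V$ with center $0$ and radius $r/2$.

Fix $z\in C_{r/8}(0)$ and $s>0$, and let $h_s^z$ act coordinatewise on $C_{\mathcal U}$. By (3.1) and (3.3), the formula

$$La=e^s\big(\Phi h_s^z\Phi^{-1}(\Phi z+a)-\Phi z\big),\qquad\|a\|<r/4,$$

defines an isometry of an open ball of $V$ onto itself, with $L0=0$. By Lemma 2.3, $L$ extends to a linear isometry of $V$. Inequality (3.2) becomes

$$\|a-e^{-s}La\|\le(1-e^{-s})\|a\|.$$

Applying $j(a)$ gives $\langle La,j(a)\rangle\ge\|a\|$. By smoothness, $L^*j(a)=j(a)$. These functionals separate points, so $L=I$. Thus

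$$\Phi(h_s^zy)=e^{-s}\Phi y+(1-e^{-s})\Phi z,\qquad y,z\in C_{r/8}(0),$$

and consequently

$$\|h_s^zy-h_s^{z'}y\|=(1-e^{-s})\|z-z'\|,\qquad y,z,z'\in C_{r/8}(0).\tag{3.4}$$

*Step 4. The subspace $W$ is locally constant.* Let $y,z,z'\in C_{r/8}(0)$ with $z\ne z'$. Put $\phi=j(z-z')$, $y_s=h_s^{z'}y$ and $\Delta(s)=h_s^zy-y_s$. Substituting (3.4) into (2.5) gives

$$\langle z-z',j(\Delta(s))\rangle=\|z-z'\|$$

for almost every $s>0$, and then for every $s>0$ by continuity. By smoothness, $j(\Delta(s))=\phi$.

Lemma 2.4(3) provides $c_s\in C$ with $\|c_s-y_s\|=r/2$ and $j(c_s-y_s)=\phi$. As $s\to0$, we have $y_s\to y$, so uniform continuity gives $j(c_s-y)\to\phi$. Hence $\phi\in W(y)$.

By Lemma 2.4(1), the functionals $j(z-z')$ with $z\in C_{r/8}(0)\setminus\{z'\}$ span a dense subspace of $W(z')$. Therefore $W(z')\subset W(y)$, and equality follows by symmetry.

*Step 5. The projection.* Since $U$ is connected, $N=W(x)^\perp$ does not depend on $x\in U$. Let $\pi:E\to F=E/N$ be the quotient map. For $x\in U$ and $z\in C$, we have $J(z-x)\in N^\perp$, so $\|\pi x-\pi z\|=\|x-z\|$.

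If $Qw=x\in U$, then $\pi w=\pi x$ by (2.3). Conversely, if $w\in K$, $x\in U$ and $\pi w=\pi x$, then $Qw=x$ by Lemma 2.1. Lemma 2.5 now applies to every closed ball of $C$ contained in $U$, with $V=F$. Hence $\Omega=\pi(U)$ is open in $F$.

Let $\sigma:\Omega\to U$ be the inverse isometry, and fix $\xi\in\Omega$. For each finite-dimensional subspace $G\subset F$, the restriction of $\sigma$ to $(\xi+G)\cap\Omega$ is differentiable at some point, because $E$ is reflexive. Its derivative $S_G:G\to E$ satisfies $\|S_G\|\le1$ and $\pi S_G=I_G$. Take pointwise weak limits along an ultrafilter refining the order filter of these subspaces. We obtain a linear map $S:F\to E$ with $\|S\|\le1$ and $\pi S=I$.

The operator $P=S\pi$ is a contractive projection with kernel $N$, and $\|Pa\|=\|\pi a\|$ for all $a$. Assertions (1)–(4) follow. ∎

**Corollary 3.2** *Let $E$, $K$ and $C$ be as in Theorem 3.1.*

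1. *All points of $C$ are inner if and only if some contractive linear projection $P$ maps $C$ isometrically onto $P(E)$.*
2. *If $C$ is a topological $d$-manifold, possibly with boundary, then a contractive linear projection of rank $d$ is isometric on $C$.*
3. *An open subset of $C$ that is locally isometric to a Riemannian manifold has zero curvature.*

*Proof* If all points are inner, then $U=C$. The set $P(C)$ is open and complete, so it equals $P(E)$. The converse in (1) holds because being inner is a metric property.

By Lemma 2.4(2), points with a Euclidean neighborhood are regular. The interior of a connected manifold is connected and dense, so (2) follows from Theorem 3.1. For (3), a Riemannian manifold that is locally isometric to a normed space is flat. ∎

For finite-dimensional solution sets, no assumption about geodesics is needed. The ambient space may still be infinite-dimensional.

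**Theorem 3.3** *Let $E$, $K$ and $C$ be as in Theorem 3.1, and assume that $C$ has covering dimension $d<\infty$. Then:*

1. *The regular set is open and dense in $C$.*
2. *For every $x\in C$, we have $\dim W(x)\le d$, and $W(x)\subset W(y)$ for all $y\in C$ sufficiently near $x$.*
3. *The nonempty sets $\Sigma_W=\{x\in C:W(x)=W\}$ form a partition of $C$ into locally closed sets. The quotient map $E\to E/W^\perp$ is isometric on $\Sigma_W$.*
4. *If $E$ is separable, this partition is countable, and the Hausdorff dimension of $C$ equals $d$.*

*Proof* We may assume that $C$ has more than one point. Let $O\subset C$ be open and nonempty. We first find a regular point in $O$. For a singular chain $c$, let $|c|$ be the union of the images of its simplices.

*Step 1. A top-dimensional class.* Every open set $O'\subset C$ has $H_k(O')=0$ for $k>d$. Indeed, let $X\subset O'$ be compact. Take a fine finite open cover of $X$ of order at most $d+1$, a subordinate partition of unity $(\psi_i)$, and points $p_i$ in its members. The mapping $y\mapsto Q(\sum_i\psi_i(y)p_i)$ factors through a mapping of the nerve into $O'$, and the nerve has dimension at most $d$. Applying $Q$ to straight segments gives a homotopy in $O'$ from this mapping to the inclusion.

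Since $C$ is contractible, $H_k(C,C\setminus X)=0$ for all closed $X$ and all $k>d+1$. On the other hand, a small sphere $X\subset O$ disconnects $C$, so $H_1(C,C\setminus X)\ne0$. Hence there is a largest integer $m\ge1$ such that $H_m(C,C\setminus X_0)\ne0$ for some closed set $X_0\subset O$. Let the chain $c$ represent a nonzero class in this group, and put

$$Z=\{y\in C\setminus|\partial c|:[c]\ne0\text{ in }H_m(C,C\setminus\{y\})\},\qquad G=O\setminus|\partial c|.$$

The set $Z$ is contained in $|c|$ and is closed in $C\setminus|\partial c|$. Its points are inner by Lemma 2.4(2).

We claim that

$$[c]=0\text{ in }H_m(C,C\setminus X)\quad\text{for every closed }X\subset G\setminus Z.\tag{3.5}$$

For each $y\in X$, we can write $c=\partial b+c'$ with $y\notin|c'|$. Thus the class of $c$ vanishes relative to the complement of a small closed ball about $y$. Since $X\cap|c|$ is compact, $X$ is a finite union of closed sets $X_i$ with $[c]=0$ in each $H_m(C,C\setminus X_i)$; one of these sets is a remainder disjoint from $|c|$. For closed $X',X''\subset O$, the maximality of $m$ and the Mayer–Vietoris sequence show that

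$$H_m(C,C\setminus(X'\cup X''))\to H_m(C,C\setminus X')\oplus H_m(C,C\setminus X'')$$

is injective. Induction proves (3.5). In particular, there is a point $x_0\in Z\cap X_0\subset G$.

*Step 2. Geodesics can be prolonged into $Z$.* Let $p\in Z$ with $C_{2\rho}[p]\subset G$, and let $z\in C\setminus\{p\}$. We claim that there is $p'\in Z$ with

$$\|p'-p\|=\rho,\qquad j(p'-p)=-j(z-p).\tag{3.6}$$

Suppose not. Let $\Sigma$ be the sphere in $C$ with center $p$ and radius $\rho$. Then $X=Y(z,p)\cap\Sigma$ misses $Z$. By (3.5), $c=\partial b+c'$ with $|c'|\cap X=\emptyset$.

Subdivide $c'$ finely, and let $c''$ be the sum of the simplices that meet $C_\rho[p]$. Then $c''$ and $c$ give the same nonzero class in $H_m(C,C\setminus\{p\})$. Since $|\partial c|$ misses $C_{2\rho}[p]$, each face occurring in $\partial c''$ belongs both to a simplex meeting $C_\rho[p]$ and to one missing it. So $|\partial c''|$ lies within the mesh of the subdivision from $|c'|\cap\Sigma$.

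This compact set is disjoint from the closed set $Y(z,p)$. For a sufficiently fine subdivision, $\partial c''$ therefore lies in $C\setminus Y(z,p)$. By Lemma 2.4(2), it bounds in $C\setminus\{p\}$. But

$$\partial:H_m(C,C\setminus\{p\})\to\widetilde H_{m-1}(C\setminus\{p\})$$

is an isomorphism. Hence $[c'']=0$, a contradiction.

*Step 3. Smoothness makes $Z$ a neighborhood of $x_0$.* Choose $R>0$ with $C_{3R}[x_0]\subset G$. Suppose that $z\in C_R(x_0)\setminus Z$. Let $p$ be a point of the compact set $Z\cap C_{3R}[x_0]$ nearest to $z$. Then $\|p-x_0\|<2R$.

For small $\rho$, apply (3.6) first to $z$ and then to the resulting point $p'$. We obtain $p''\in Z$ with $\|p''-p\|=\rho$ and $j(p''-p)=j(z-p)$. By (2.1),

$$\|z-p''\|=\|z-p\|-\rho+o(\rho)\qquad(\rho\to0).$$

This contradicts the choice of $p$. Hence $C_R(x_0)\subset Z$, and $x_0$ is regular. This proves (1).

*Step 4. The singular points.* By Theorem 3.1, a regular point $y$ has a neighborhood homeomorphic to an open subset of $E/W(y)^\perp$. So $\dim W(y)\le d$ at regular points. Linear independence of finitely many functionals $J(z_i-x)$ persists under small changes of $x$. Thus $\dim W$ is lower semicontinuous, and (1) gives $\dim W(x)\le d$ everywhere.

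Fix $x\in C$. By (1), there are regular points $z_1,\dots,z_k$ such that the functionals $\phi_i=J(z_i-x)$ form a basis of $W(x)$. Let $U_i$ be the component of the regular set containing $z_i$, and let $P_i$ be its projection. Since $P_i(U_i)$ is open in $P_i(E)$, for each $y\in C$ near $x$ there is $z_i'\in U_i$ with

$$P_i(z_i'-y)=P_i(z_i-x).$$

Theorem 3.1(2) gives $\|z_i'-y\|=\|z_i-x\|=\|\phi_i\|$. Moreover, $\phi_i\in W(z_i)$ annihilates $\ker P_i$, so $\langle z_i'-y,\phi_i\rangle=\|\phi_i\|^2$. Hence $\phi_i=J(z_i'-y)\in W(y)$. This proves (2).

Near a point of $\Sigma_W$, assertion (2) shows that $\Sigma_W$ coincides with the closed set $\{y:\dim W(y)\le\dim W\}$. The quotient map is isometric on $\Sigma_W$ because $J(y-x)\in W$ for $x,y\in\Sigma_W$. This proves (3).

By (2), the strata with $\dim W=k$ are disjoint and relatively open in $\{y:\dim W(y)=k\}$. If $E$ is separable, there are only countably many of them. Each has Hausdorff dimension at most $d$ by (3). Hausdorff dimension is at least covering dimension, so (4) follows. ∎

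The next result shows that the flat pieces cannot in general be assembled into one convex set. It is a variant of a familiar example in the maximum-norm plane [20].

**Proposition 3.4** *Every Banach space that is not strictly convex contains a plane with a nonexpansive retract that is not homeomorphic to any convex set.*

*Proof* Choose $e$ and $v\ne0$ with $\|e+tv\|=1$ for $|t|\le1$, and write $(s,t)=se+tv$. By convexity, $\|(s,t)\|\ge|s|$, with equality if $|t|\le|s|$. Put $s_+=\max\{s,0\}$ and

$$R(s,t)=\big(s,\operatorname{median}\{-s_+,t,s_+\}\big).$$

If two points differ by $(a,b)$, their images differ by $(a,b')$ with $b'\in\operatorname{conv}\{b,a,-a\}$. Hence

$$\|(a,b')\|\le\max\{\|(a,b)\|,|a|\}=\|(a,b)\|.$$

So $R$ is a nonexpansive retraction onto $C=\{(s,t):|t|\le s_+\}$, which is a half-line attached to a wedge. This set has a cut point and contains a disc. A convex set with a cut point is an interval, so $C$ is not homeomorphic to a convex set. ∎

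**Remark 3.5** If the plane in Proposition 3.4 is smooth, then $\dim W(x)$ is $1$ on the half-line and $2$ in the interior of the wedge. Thus several strata do occur in Theorem 3.3.

The smoothness assumption cannot be dropped from Theorem 3.1. In the maximum-norm plane, the three segments joining $0$ to $(1,1)$, $(1,-1)$ and $(-1,1)$ form a complete metric tree, which is a nonexpansive retract. Its branch point is regular. Curvature can occur as well. The barycenter map retracts the convex set of probability measures with finite first moment on the hyperbolic plane onto the Dirac measures, and it is nonexpansive for the Kantorovich–Rubinstein norm [21].

## 4 Applications

We first consider the inclusion studied in [1]. Let $E$ be $q$-uniformly smooth, and let $B$ be m-accretive with $K_0=\overline{D(B)}$ convex. Let $A:K_0\to E$ be $\alpha$-inverse strongly accretive, that is,

$$\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,$$

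where $J_q(a)=\|a\|^{q-1}j(a)$ and $J_q(0)=0$. Assume that $C=(A+B)^{-1}(0)\ne\emptyset$.

For small $\lambda>0$, the forward-backward mapping $T=(I+\lambda B)^{-1}(I-\lambda A)$ is nonexpansive on $K_0$ and has fixed point set $C$; see [1]. Given a contraction $f:K_0\to K_0$, let $x^*$ be the fixed point of $Q\circ f$. This point is the limit of the algorithm in [1, Theorem 3.1].

**Theorem 4.1** *Under the assumptions above, the following hold.*

1. *Theorem 3.1 applies to $C$ with $K=E$. So does Theorem 3.3 if $C$ has finite covering dimension.*
2. *Let $U$ be a component of the regular set, with projection $P$. A point $x\in U$ equals $x^*$ if and only if $Px=Pf(x)$.*
3. *Assume that all points of $C$ are inner, as happens when $C$ is a finite-dimensional manifold without boundary. Then $PT=P$ on $K_0$, $P$ vanishes on the range of $A+B$, and each coset of $\ker P$ contains exactly one solution. Moreover, $x^*$ is the unique solution of*
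$$0\in(A+B)x,\qquad Px=Pf(x).$$

*Proof* The resolvents $(I+\lambda B)^{-1}$ map $E$ into $K_0$ and tend pointwise to the identity on $K_0$ as $\lambda\to0$. Their pointwise weak limit along an ultrafilter is a nonexpansive retraction of $E$ onto $K_0$. Hence $C$ is a nonexpansive retract of $E$. By Lemma 2.1, the sunny retraction on $E$ extends the one on $K_0$. This gives (1), and (2) follows from Theorem 3.1(4).

In (3), Corollary 3.2 shows that $P$ maps $C$ bijectively onto $P(E)$, and $\ker P=J(C-C)^\perp$. Lemma 2.6 with $w'=Tw$ gives $PT=P$.

Let $b\in(A+B)y$, and take $\phi$ and $c_R$ as in the proof of Lemma 2.6. Accretivity gives $\langle b,j(y-c_R)\rangle\ge0$, while $j(y-c_R)\to-\phi$. Both signs of $\phi$ are allowed, so $Pb=0$. The last assertion follows from (2). ∎

In case (3), the functionals in the range of $P^*$ are linear conservation laws of the splitting iteration, and they distinguish all solutions. For analytic equations in finite dimensions, the hypothesis on inner points holds automatically.

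**Theorem 4.2** *Let $E$ be a finite-dimensional smooth normed space. Let $M:E\to E$ be a real-analytic accretive mapping with a zero. Then there is a contractive linear projection $P$ with $PM=0$ that maps $M^{-1}(0)$ isometrically onto $P(E)$.*

*Proof* The mapping $I+\lambda M$ is continuous and does not decrease distances. Its range is closed, and it is open by invariance of domain. Thus $M$ is m-accretive.

By Sullivan's theorem [22], each point of the real-analytic set $C=M^{-1}(0)$ has a neighborhood that is a cone over a polyhedron of even Euler characteristic. Hence $H_*(C,C\setminus\{x\})\ne0$ for every $x\in C$. By Lemma 2.4(2), all points are inner. Corollary 3.2 provides $P$, and $PM=0$ follows as in the proof of Theorem 4.1. ∎

Thus, for $x'=-M(x)$, any nonuniqueness of equilibria is accounted for by linear first integrals. This fails for nonsmooth norms. The polynomial mapping $M(s,t)=(s-t,(t-s)^3)$ is accretive in the maximum norm and vanishes on a line, but its range spans the plane.
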